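# Efficiently Learning Sparse Boolean Gene Networks from Knockouts Takes Near-Quadratically Many Cells, Assuming Lattice Problems Are Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable methods for gene regulatory networks rely on sparsity and on knockout screens. We ask how many perturbed cells an efficient method needs. We consider networks of $d$ binary genes with a bounded number of regulators per gene and conditional probabilities on a fixed grid. The task is to learn the joint distribution of unperturbed cells. With unlimited computation, $\tilde O(d)$ cells are known to suffice, and none has to be perturbed.

We give a polynomial-time algorithm that reaches Kullback–Leibler (KL) error $\tilde O(d^2/n)$ from $n$ single-gene knockout cells and $(n/d)^2$ controls. It needs neither faithfulness nor positivity. We then show that this rate is optimal in the worst case up to a factor $d^\varepsilon$, among learners that output an ordered product of conditionals. The lower bound assumes that worst-case lattice problems are hard to approximate within polynomial factors.

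Under the same assumption, no polynomial-time learner can output an accurate sampler of any form from $d^{2-\varepsilon}$ perturbed cells. Both lower bounds allow free controls and adaptive experiments with any number of knockouts per cell. Knocking out one gene per cell, equally often, is therefore nearly optimal among all knockout designs for efficient learners.

## 1. Introduction

Perturb-seq measures gene expression in single cells in which chosen genes have been switched off (Dixit et al., 2016; Replogle et al., 2022). Causal discovery methods fit a directed acyclic graph (DAG) and a set of mechanisms to such data (Brouillard et al., 2020). To reach thousands of genes, SDCI (Anonymous, 2023; see also Nazaret et al., 2024) exploits sparsity. It first reduces the search to $O(dk^2)$ candidate edges, where $k$ bounds the number of parents, and then optimizes a likelihood over these edges. Its simulations use 50 cells for each single-gene knockout. Its guarantees assume infinite data and exact optimization. They leave open whether a sparse candidate graph and a modest number of cells per knockout make the problem tractable.

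Existing theory does not settle this question. A network of bounded in-degree can be learned from $\tilde O(d)$ samples by exhaustive search (Canonne et al., 2017). Finding a smallest network that represents a distribution is NP-hard (Chickering et al., 2004; Bhattacharyya et al., 2024a), but those results constrain the form of the output and do not involve experiments. Efficient methods need a known chordal skeleton (Bhattacharyya et al., 2024b), or assume positivity and return an unnormalized factor graph (Abbeel et al., 2006).

Work on interventions has studied the identification of Boolean networks (Akutsu et al., 1998), learning on a known graph (Acharya et al., 2018), efficient recovery when causal effects are bounded below (Bello & Honorio, 2018), and weaker forms of faithfulness (Mazaheri et al., 2026). We are not aware of a published tight bound on the number of perturbed cells that general polynomial-time learners need.

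We prove such a bound for binary genes whose conditional probabilities lie on a fixed grid. The upper bound comes from a two-stage method. Each gene's knockout is used to discard incorrect mechanisms for that gene, and the surviving mechanisms are assembled greedily. With $m$ cells per knockout and $m^2$ controls, the KL error is $\tilde O(1/m)$ per gene. A slower rate holds for arbitrary probabilities.

The lower bound says that, if lattice problems are hard, no efficient method does substantially better. The perturbed cells cannot be pooled across genes, and knocking out many genes in each cell does not help. As a result, efficient learning of the whole distribution costs $d^{2\pm o(1)}$ cells, against $\tilde O(d)$ without the time constraint.

The proofs draw on several earlier ideas. Greedy ordering from information about noise levels appears in Gao & Aragam (2021). Cryptographic lower bounds for learning samplers go back to Kearns et al. (1994), whose circuits have hidden wires. Angluin & Kharitonov (1995) used signatures to neutralize queries, and Decatur et al. (1999) used rare informative examples to create polynomial sample gaps. Our signatures combine the constructions of Cash et al. (2010), Micciancio & Peikert (2012) and Lyubashevsky & Wichs (2015). Circuits that shut down when wires are reset to zero are due to Ishai et al. (2006). In our setting, every wire is a measured gene and the learner may knock out any set of them.

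## 2. Background

**The model.** A network on a set $V$ of $d$ binary genes consists of a DAG and a mechanism $p_g(x_g\mid x_{\mathrm{pa}(g)})$ for each gene. An unperturbed cell, or *control*, has law

$$P(x)=\prod_{g\in V}p_g(x_g\mid x_{\mathrm{pa}(g)}).$$

We write $\mathcal N_d(k)$ for the networks with at most $k$ parents per gene. The subclass $\mathcal N_d(k,B)$ requires every conditional probability to be a multiple of $1/B$. For example, $\mathcal N_d(2,2)$ contains all Boolean circuits with two-input gates and fair random inputs. Out-degrees are unrestricted, and mechanisms may be deterministic. Logarithms are natural unless a base is shown.

**The data.** Knocking out a set of genes replaces their mechanisms by the constant $0$. We write $P^g$ and $\mathbb E^g$ for the law and expectation when only $g$ is knocked out. Activating a gene replaces its mechanism by the constant $1$. A *perturbed cell* is one sample drawn under any set of knockouts, or under the activation of a single gene. All $d$ genes are measured in every cell.

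**The task.** The learner must approximate $P$. We consider two kinds of output.

1. A *generator* is any circuit that maps fair random bits to a cell. We measure its error in total variation (TV).
2. A *sequential model* is an ordering of the genes, together with circuits that compute the conditional probability of each gene given the earlier ones. We measure its error by $\mathrm{KL}(P\|Q)$.

Sequential models include DAGs of any density with neural-network conditionals. Each one yields a generator, up to exponentially small rounding error.

**The hardness assumption.** The shortest independent vectors problem (SIVP) asks for $\nu$ linearly independent vectors of a given $\nu$-dimensional lattice, with the longest as short as possible. We use a standard assumption of lattice cryptography (Ajtai, 1996; Peikert, 2016).

**Assumption 1.** *For every constant $C$, no randomized polynomial-time algorithm approximates SIVP within a factor $\nu^C$ in the worst case.*

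## 3. Knockout-Certified Ordering

**Intuition.** Put $\theta_g(x)=p_g(0\mid x_{\mathrm{pa}(g)})$. On configurations with $x_g=0$, the laws $P$ and $P^g$ differ by exactly this factor. Hence, for every $T\subseteq V\setminus\{g\}$,

$$P(X_T=t,\ X_g=0)=\mathbb E^g\big[\theta_g(X)\,\mathbf 1\{X_T=t\}\big].\tag{1}$$

This identity lets us test a proposed mechanism for $g$ without knowing the rest of the graph. The test may not reveal the true parents, since other genes can be copies of them. We will show that every mechanism that passes predicts $g$ almost as well as the true one. Any acyclic choice of passing mechanisms is then accurate.

The method takes $m$ cells from each $P^g$ and $m^2$ controls, with empirical laws $\hat P^g$ and $\hat P$. For a failure probability $\delta\in(0,1)$, set

$$\rho=\frac{(2k+2)\log(2d+1)+\log(2/\delta)}{m}.$$

**Stage 1: Mechanism preselection.** A candidate for $g$ is a pair $(S,f)$. Here $S\subseteq V\setminus\{g\}$ has at most $k$ genes, and $f:\{0,1\}^S\to\{0,1/B,\dots,1\}$ is a proposed probability of $X_g=0$. We keep the candidate if it passes two tests.

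The first test checks calibration on the controls. For every $s\in\{0,1\}^S$,

$$\big|\hat P(X_S=s,X_g=0)-f(s)\,\hat P(X_S=s)\big|\le 3\rho.\tag{2}$$

The second test uses the knockout. For every $T$ with $S\subseteq T\subseteq V\setminus\{g\}$ and $|T|\le 2k$, and every $t\in\{0,1\}^T$,

$$\Big|\sqrt{\hat P(X_T=t,X_g=0)}-\sqrt{f(t_S)\,\hat P^g(X_T=t)}\Big|\le3\sqrt\rho.\tag{3}$$

**Stage 2: Greedy ordering.** We repeatedly choose an unplaced gene $g$ that has a kept candidate $(S,f)$ with all of $S$ already placed. We place $g$, give it the parents $S$, and assign it the mechanism

$$\hat p_g(0\mid s)=\frac1m+\Big(1-\frac2m\Big)f(s).$$

The output $Q$ is the resulting network. If the procedure gets stuck, it outputs the uniform distribution.

For fixed $k$, both stages run in time polynomial in $d$, $m$ and $B$. If a preselection step such as that of SDCI supplies a superset of $\mathrm{pa}(g)$, then $S$ and $T$ can be restricted to that superset.

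## 4. Theoretical guarantees

The first theorem gives the error of the method. It does not use Assumption 1.

**Theorem 1.** *Let $m\ge4$. In each of the following cases, with probability at least $1-\delta$, the output is a network with at most $k$ parents per gene that satisfies the stated bound.*

*(i) If the true network is in $\mathcal N_d(k,B)$ and $B\le m$, then*

$$\mathrm{KL}(P\|Q)\le 215\cdot4^kB\,d\,\rho\log(em).$$

*(ii) If the true network is in $\mathcal N_d(k)$ and the method is run with $B=m$, then*

$$\mathrm{KL}(P\|Q)\le 35\cdot2^k\,d\,\sqrt\rho\,\log(em).$$

The method uses $n=md$ perturbed cells. For fixed $k$, $B$ and $\delta$, the bound in (i) is therefore $\tilde O(d^2/n)$. The second theorem shows that this dependence is necessary.

**Theorem 2.** *Suppose Assumption 1 holds, and fix $\varepsilon\in(0,1)$. No randomized polynomial-time learner does either of the following with probability at least $2/3$, for all large $d$ and all networks in $\mathcal N_d(2,2)$.*

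*(a) Use at most $d^{2-\varepsilon}$ perturbed cells, and output a generator $Q$ with $\mathrm{TV}(P,Q)\le1/2$.*

*(b) For a fixed rational $\gamma\ge1$, use at most $n=\lceil d^\gamma\rceil$ perturbed cells, and output a sequential model $Q$ with $\mathrm{KL}(P\|Q)<d^{2-\varepsilon}/n$.*

*This holds even if the learner chooses each perturbation adaptively, draws as many controls as its running time allows, and is given two candidate mechanisms for every gene, one of which is correct.*

The candidate lists yield a graph with at most $6d$ edges that contains the true moral graph. The lower bound therefore applies even after a successful sparse preselection.

**The hard networks.** The construction is a chain of many small modules. An active module generates a digital signature on a random tag. Its secret key determines the causal order of its genes, while their joint law is nearly independent of that key. Generating new active states of the module amounts to forging signatures.

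A knockout inside an active module can reveal its wiring. We therefore make each module rarely active, and design its inactive state to have two properties. First, knockouts in that state reveal nothing about the key. Second, any knockout among its signing genes switches off all later modules.

A learner that targets many modules in one cell thus has, in effect, only one chance of finding a targeted module active. With $K$ modules, each active with probability $\pi$, it needs about $K/\pi$ cells to expose most of them. Until then it incurs KL error of order $K\pi$. Taking $\pi$ of order $K/n$ and $K$ close to $d$ gives the bound $d^{2-\varepsilon}/n$.

## 5. Results

We now translate the theorems into cell budgets.

**Corollary 3.** *Fix $k\ge2$ and an even $B$. Networks in $\mathcal N_d(k,B)$ can be learned to TV error $0.1$ in polynomial time, with probability at least $2/3$, from $O(d^2\log^4d)$ cells in total. Under Assumption 1, $d^{2-\varepsilon}$ perturbed cells do not suffice, for any $\varepsilon>0$.*

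For the upper bound, take $m$ to be a large multiple of $d\log^2d$ in Theorem 1(i) and apply Pinsker's inequality. The lower bound is Theorem 2(a). The table compares these budgets with the statistical benchmark of Canonne et al. (2017, Appendix A).

| Learner | Design | Cells for constant TV error |
|---|---|---|
| Unlimited computation | Controls only | $\tilde O(d)$ suffice |
| Polynomial time | Controls and single-gene knockouts | $\tilde O(d^2)$ suffice |
| Polynomial time, under Assumption 1 | Free controls and any adaptive knockouts | $d^{2-\varepsilon}$ perturbed cells do not suffice |

Accuracy per gene is much cheaper. With $m=\lceil\log^2d\rceil$, both parts of Theorem 1 give $\mathrm{KL}(P\|Q)/d\to0$ for fixed $k$ and $\delta$ (and fixed $B$ in part (i)).

Theorem 1 assumes binary genes and concerns unperturbed cells. With single-gene knockouts, neither restriction can simply be dropped.

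**Corollary 4.** *Under Assumption 1, no polynomial-time learner with free access to controls and single-gene knockouts can, with probability at least $2/3$ on every network, output a generator within TV distance $1/2$ of:*

*(a) the control distribution, for genes with three levels $\{0,1,2\}$ and at most five parents; or*

*(b) the distribution $P^g$ for a specified gene $g$, for networks in $\mathcal N_d(3,2)$.*

## 6. Discussion

For sparse Boolean networks with probabilities on a fixed grid, knockouts make learning possible in polynomial time. Under a standard lattice assumption, the cost is nearly $d$ cells per gene for the whole distribution. Adaptivity, multiplexed knockouts and a sparse candidate graph do not reduce the exponent.

These are worst-case statements about learning a distribution, and they do not claim exact recovery of the graph. The hard networks have deterministic gates and rarely active modules. They do not satisfy the positivity and faithfulness assumptions in the analysis of SDCI, and we do not claim that biological networks resemble them.

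Two questions remain open here. For arbitrary conditional probabilities, our bounds on the number of perturbed cells do not match: they are $d^{2-\varepsilon}$ and $\tilde O(d^3)$. The lower bound also excludes experiments that combine activation and knockout in the same cell. Such experiments can force a module to be active while probing it, which suggests studying them as a way around the quadratic cost.

## A. Proofs of Theorem 1 and Corollary 4

Both appendices use the following standard inequality. For any event $E$,

$$\mathrm{KL}(P\|Q)\ge\big(\sqrt{P(E)}-\sqrt{Q(E)}\big)^2.\tag{4}$$

### A.1. Proof of Theorem 1

Put $L=m\rho\ge1$, and let $h$ be the binary entropy function.

**Concentration.** At most $(2d+1)^{2k+1}$ events specify the values of at most $2k+1$ genes. For each such event $E$, consider the bounds

$$|\hat P(E)-P(E)|\le\rho,\qquad\Big|\sqrt{\hat P^g(E)}-\sqrt{P^g(E)}\Big|\le\sqrt\rho.\tag{5}$$

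By Hoeffding's inequality, the first fails with probability at most $2e^{-2L^2}\le2e^{-L}$. By the Chernoff bound and (4), the second fails with probability at most $2e^{-L}$. A union bound shows that all of them hold, for every $g$, with probability at least $1-\delta$. We assume this from now on. The first bound also gives $|\sqrt{\hat P(E)}-\sqrt{P(E)}|\le\sqrt\rho$.

**Stage 2 does not get stuck.** Let $f^\circ$ be $\theta_g$ rounded to the grid. In both cases of the theorem, $|f^\circ-\theta_g|\le1/m\le\rho$.

The candidate $(\mathrm{pa}(g),f^\circ)$ passes (2), because the two empirical terms and the rounding each contribute at most $\rho$. For $T\supseteq\mathrm{pa}(g)$, Eq. (1) becomes

$$P(X_T=t,X_g=0)=\theta_g(t)\,P^g(X_T=t).\tag{6}$$

The candidate therefore passes (3), because the same three errors each contribute at most $\sqrt\rho$.

At any step, consider the first unplaced gene in a true topological order. Its parents are all placed, so this candidate is available.

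**Kept candidates are close to the truth under the knockout.** Fix a kept candidate $(S,f)$ for $g$. Apply (3), (5) and (6) with $T=S\cup\mathrm{pa}(g)$. For every $t$,

$$P^g(X_T=t)\Big(\sqrt{\theta_g(t)}-\sqrt{f(t_S)}\Big)^2\le25\rho.$$

Sum over the at most $4^k$ values of $t$, and use $|u-v|\le2|\sqrt u-\sqrt v|$ on $[0,1]$. This gives $\mathbb E^g(\theta_g-f)^2\le100\cdot4^k\rho$.

Set $\Delta=\mathbb E^g|\theta_g-f|$. In case (i), both functions take values on the grid, so $|\theta_g-f|\le B(\theta_g-f)^2$. In case (ii) we use the Cauchy–Schwarz inequality. We obtain

$$\Delta\le100\cdot4^kB\rho\quad\text{in case (i)},\qquad\Delta\le10\cdot2^k\sqrt\rho\quad\text{in case (ii)}.\tag{7}$$

**Kept candidates have small log-loss.** The set $S$ may contain descendants of $g$, so we must transfer (7) from $P^g$ to $P$. Write

$$P_s=P(X_S=s),\qquad a_s=P(X_S=s,X_g=0),\qquad b_s=P^g(X_S=s).$$

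By (2) and (5), $|a_s-f(s)P_s|\le5\rho$.

Let $\mathcal L_g=-\mathbb E_P\log\hat p_g(X_g\mid X_S)$. Each value of $-\log\hat p_g$ lies in $[0,\log m]$. Replacing each $a_s$ by $f(s)P_s$ in this expectation therefore changes it by at most $5\cdot2^k\rho\log m$. The smoothing in $\hat p_g$ costs at most $-\log(1-2/m)\le4/m$. Hence

$$\mathcal L_g\le\sum_sP_s\,h(f(s))+5\cdot2^k\rho\log m+\frac4m.\tag{8}$$

By (1), $\sum_s|a_s-f(s)b_s|\le\Delta$. It follows that $\sum_sf(s)|P_s-b_s|\le5\cdot2^k\rho+\Delta$.

We have $h(u)\le u\log(e/u)$, and every nonzero value of $f$ is at least $1/m$. Thus $h(f(s))\le f(s)\log(em)$, and

$$\sum_sP_s\,h(f(s))\le\mathbb E^gh(f)+(5\cdot2^k\rho+\Delta)\log(em).\tag{9}$$

Concavity gives $|h(u)-h(v)|\le h(|u-v|)$ and $h(u)\le u\log m+1/m$. Therefore

$$\mathbb E^gh(f)\le\mathbb E^gh(\theta_g)+\Delta\log m+\frac1m.\tag{10}$$

Knocking out $g$ leaves the law of its parents unchanged, so $\mathbb E^gh(\theta_g)=H(X_g\mid X_{\mathrm{pa}(g)})$. Combining (8)–(10) with $1/m\le\rho$ yields

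$$\mathcal L_g-H(X_g\mid X_{\mathrm{pa}(g)})\le(15\cdot2^k\rho+2\Delta)\log(em).\tag{11}$$

**Conclusion.** Summing the left side of (11) over the selected candidates gives exactly $\mathrm{KL}(P\|Q)$. Substituting (7) proves (i), and proves (ii) when $\rho\le1$. When $\rho>1$, part (ii) follows from $\mathrm{KL}(P\|Q)\le d\log m$. ∎

### A.2. Proof of Corollary 4

Start from any network in $\mathcal N_d(2,2)$, with control distribution $P$.

(a) Replace each gene by two genes $g,g'$, and encode the bit $v$ by the level $v+1$. A child decodes each parent from a nonzero member of its pair. The gene $g$ draws from the original mechanism. The gene $g'$ copies $g$ if $g\ne0$, and otherwise draws from the original mechanism itself. Every gene has at most five parents. A single knockout sets its target to zero and leaves the joint law of all other genes unchanged.

(b) Add a gene $g$ that is constantly $1$, and force all other genes to be $0$ whenever $X_g=1$. The knockout of $g$ gives $P$ on the other genes. Every other available sample is one fixed vector.

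In both cases, all of the learner's samples can be simulated from controls of the original network. Its output gives a generator within TV distance $1/2$ of $P$. This contradicts Theorem 2(a). ∎

## B. Hard networks and proof of Theorem 2

We use the following reduction (Micciancio & Regev, 2007; see Peikert, 2016, Theorem 4.1.2).

**Fact 5.** *There is an absolute constant $c_0$ with the following property. Let $W,\Lambda,q$ be efficiently computable, polynomially bounded functions of $\nu$, with $q\ge\Lambda(W\nu)^{c_0}$. Suppose a polynomial-time algorithm, given a uniform $A\in\mathbb Z_q^{\nu\times W}$, finds with inverse-polynomial probability a nonzero integer vector $v$ with $Av=0\pmod q$ and $\|v\|_2\le\Lambda$. Then Assumption 1 is false.*

### B.1. Parameters

Suppose a learner as in Theorem 2 exists. In case (a), decrease $\varepsilon$ to a rational number and put $n=\lceil d^{2-\varepsilon}\rceil$. In both cases, $n\ge d$. Choose an integer $C$ such that $J=d^C$ bounds both $n$ and the learner's running time.

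Fix an integer $D>10/\varepsilon$. For large $\nu$, set

$$d=\nu^D,\qquad K=\nu^{D-5}.$$

Let $\pi$ be the largest power of two that is at most $K/(100n)$. For large $\nu$,

$$\frac{K}{200n}<\pi\le\frac{K}{100n},\qquad\frac{K^2}{6400}\ge d^{2-\varepsilon}.\tag{12}$$

Let $\sigma$ be the least power of two that is at least $\nu^5J^3$. Let $q\ge\sigma\nu^{4c_0+3}$ be a product of a constant number of distinct primes in $[\nu,2\nu]$. Finally, put

$$\ell=\nu\lceil\log_2q\rceil,\qquad M=2\ell+2\nu,\qquad N=M(\ell+\nu),\qquad\eta=\frac{2\ell N}{\sigma}.$$

Then $\ell,M=O(\nu\log\nu)$ and

$$J\eta=o\big(1/(\nu J^2)\big).\tag{13}$$

Implicit constants may depend on $C$ and $D$.

### B.2. The signatures

Let $\mathrm{bits}:\mathbb Z_q^\nu\to\{0,1\}^\ell$ denote binary expansion. Let $\Gamma$ be the matrix of powers of two with $\Gamma\,\mathrm{bits}(w)=w$. A *trapdoor* for $A\in\mathbb Z_q^{\nu\times M}$ is a matrix $Z\in\{0,1\}^{M\times\ell}$ with $AZ=\Gamma$.

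To generate a matrix with a trapdoor, draw uniform $\bar A\in\mathbb Z_q^{\nu\times(\ell+2\nu)}$ and $\bar Z\in\{0,1\}^{(\ell+2\nu)\times\ell}$, and set

$$A=[\bar A\mid\Gamma-\bar A\bar Z],\qquad Z=\begin{bmatrix}\bar Z\\ I\end{bmatrix}.$$

The family $x\mapsto\bar Ax$ is universal on binary vectors, because the difference of two distinct such vectors has an entry $\pm1$. By the leftover hash lemma (Håstad et al., 1999), each column of $\bar A\bar Z$ is within TV distance $\tfrac12\sqrt{q^\nu/2^{\ell+2\nu}}$ of uniform, jointly with $\bar A$. So $A$ is within $\xi=\ell2^{-\nu}$ of uniform.

The public key consists of a matrix $A_0$ generated in this way, and independent uniform matrices $A_{j,0},A_{j,1}\in\mathbb Z_q^{\nu\times M}$ for $j\in[\nu]$. The secret is the trapdoor $Z$ of $A_0$.

For a tag $\tau\in\{0,1\}^\nu$, let $\Omega_\tau$ be the set of pairs $(Y,y)$, with $Y\in\mathbb Z^{M\times\ell}$ and $y=(y_1,\dots,y_\nu)\in(\mathbb Z^M)^\nu$, whose entries all lie in $[\ell,\sigma-1]$ and which satisfy

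$$A_0Y\mathbf 1+\sum_jA_{j,\tau_j}y_j=0\pmod q.\tag{14}$$

The signer draws a uniform tag $\tau$. It draws the entries of $r\in\mathbb Z^{M\times\ell}$ and of $y$ uniformly from $\{0,\dots,\sigma-1\}$, and computes

$$w=-A_0r\mathbf 1-\sum_jA_{j,\tau_j}y_j\bmod q,\qquad c=\mathrm{bits}(w),\qquad Y=r+Z\,\mathrm{diag}(c).\tag{15}$$

Its *transcript* is $(\tau,Y,y,w)$. We call the transcript *regular* if $(Y,y)\in\Omega_\tau$.

**Lemma 6.** *Fix the keys and $\tau$. The transcript is regular with probability at least $1-\eta$. Given regularity, $(Y,y,w)$ is uniform on $\Omega_\tau\times\mathbb Z_q^\nu$. A sampler with the same two properties can be built from a trapdoor for any one matrix $A_{j,\tau_j}$.*

*Proof.* Eq. (14) always holds, since $A_0Zc=w$. If all $N$ random entries lie in $[\ell,\sigma-1-\ell]$, the transcript is regular. This fails with probability at most $\eta$.

Now fix $(Y,y,w)\in\Omega_\tau\times\mathbb Z_q^\nu$. The only $r$ that can produce it is $Y-Z\,\mathrm{diag}(\mathrm{bits}(w))$. This matrix is in the allowed range, and by (14) it does produce the given $w$. Every regular outcome therefore has probability $\sigma^{-N}$.

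Suppose instead that we have a trapdoor $Z'$ for $A_{j,\tau_j}$. Draw the entries of $Y$, of the $y_i$ with $i\ne j$, and of a vector $r'$ uniformly from $\{0,\dots,\sigma-1\}$. Set

$$w=-A_0Y\mathbf 1-\sum_{i\ne j}A_{i,\tau_i}y_i-A_{j,\tau_j}r',\qquad y_j=r'+Z'\,\mathrm{bits}(w).$$

The entries of $Z'\,\mathrm{bits}(w)$ lie in $[0,\ell]$, so the same two arguments apply. ∎

A *forger* receives the public key and $J$ independent transcripts. It succeeds if it outputs a tag $\tau^*$ different from all $J$ tags, together with an element of $\Omega_{\tau^*}$. The next proof uses the prefix argument of Cash et al. (2010).

**Lemma 7.** *If a polynomial-time forger succeeds with probability at least $1/(12000J)$ for all large $\nu$, then Assumption 1 is false.*

*Proof.* Draw the $J$ tags. Independently choose one of them and a position $j\in[\nu]$, both uniformly. Let $\omega$ consist of the first $j$ bits of that tag, with the last of these bits flipped. Call $\omega$ *admissible* if none of the $J$ tags begins with it.

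Every new tag begins with an admissible $\omega$: take a tag that shares the longest prefix with it. Hence, in the real experiment, the forger succeeds with a tag that begins with an admissible guess with probability at least $1/(12000\nu J^2)$.

We simulate this experiment from a uniform challenge matrix, split into $2\nu+1$ blocks of width $M$, one for each matrix of the public key. Abort if $\omega$ is not admissible. For each $i\le j$, generate $A_{i,1-\omega_i}$ with a trapdoor. Take all other matrices from the challenge. Each of the $J$ tags differs from $\omega$ in some position $i\le j$, so Lemma 6 lets us produce its transcript.

Fix the tags and an admissible guess. Compare both experiments with the one that has a uniform key and uniform regular transcripts (defined arbitrarily when $\Omega_\tau$ is empty). This shows that the real and simulated views are within TV distance $(\nu+1)\xi+2J\eta$. By (13), the simulation yields a forgery whose tag begins with $\omega$ with probability at least $1/(24000\nu J^2)$, for large $\nu$.

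Such a forgery uses only challenge blocks in (14). Padding $(Y\mathbf 1,y)$ with zeros gives a nonzero kernel vector of the challenge matrix. Its norm is at most $\Lambda=\lceil\ell\sigma\sqrt W\rceil$, where $W=(2\nu+1)M$. For large $\nu$, our choice of $q$ satisfies the condition of Fact 5. ∎

### B.3. Storing the secret in the causal order

We next express the signer through *registers*, which are bit strings, and public *rules*, which compute one register from others. A register may instead be a *seed*, meaning that its bits are fair coins.

The registers are $\tau$, $y$, $c$ and two further families:

- $R_{ie}^\beta\in\{0,\dots,\sigma-1\}$, for $i\in[M]$, $e\in[\ell]$ and $\beta\in\{0,1\}$;
- $U_{i,a}^{p,u,e}\in\mathbb Z_p$, for each prime $p\mid q$, row $u\in[\nu]$, column $e\in[\ell]$, position $0\le i\le M$ and state $a\in\mathbb Z_p$.

For a regular transcript, the *canonical values* are its $\tau$ and $y$, together with $c=\mathrm{bits}(w)$ and

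$$R_{ie}^\beta=Y_{ie}-\beta c_e,\qquad U_{i,a}^{p,u,e}=\sum_{j\le i}(A_0)_{uj}Y_{je}-ac_e\pmod p.\tag{16}$$

They can be computed without the secret. Omitting the superscripts of $U$, the rules are

$$R_{ie}^\beta\leftarrow R_{ie}^{1-\beta}+(1-2\beta)c_e\pmod\sigma,\tag{17}$$

$$U_{i,a}\leftarrow U_{i-1,\,a-\beta(A_0)_{ui}}+(A_0)_{ui}R_{ie}^\beta\pmod p\qquad(i\ge1,\ \beta\in\{0,1\}),\tag{18}$$

$$U_{0,0}\leftarrow0,\qquad U_{0,a}\leftarrow-ac_e\pmod p\quad(a\ne0).\tag{19}$$

The last rule sets $c\leftarrow\mathrm{bits}(w')$, where $w'\in\mathbb Z_q^\nu$ is determined by the Chinese remainder theorem from

$$w'_u=-\sum_eU_{M,\,\Gamma_{ue}}^{p,u,e}-\Big(\sum_jA_{j,\tau_j}y_j\Big)_u\pmod p.\tag{20}$$

Every rule holds on the canonical values. For (17)–(19), substitute (16), noting that no wrap-around modulo $\sigma$ occurs. For (20), use (14) and $\Gamma c=w$.

The secret $Z$ selects a *wiring* as follows. The registers $\tau$, $y$ and $R_{ie}^{Z_{ie}}$ are seeds. The register $R_{ie}^{1-Z_{ie}}$ uses (17). For $i\ge1$, each $U_{i,a}^{p,u,e}$ uses (18) with $\beta=Z_{ie}$. The remaining registers use their only rule. Each register thus has at most two options, and the options depend only on the public key.

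**Lemma 8.** *The wiring is acyclic. Identify the seed $R_{ie}^{Z_{ie}}$ with the signer's $r_{ie}$. Whenever the resulting transcript is regular, all registers take their canonical values.*

*Proof.* For fixed $p,u,e$, put $a_i=\sum_{j\le i}(A_0)_{uj}Z_{je}\bmod p$. Then $a_0=0$ and $a_M=\Gamma_{ue}\bmod p$.

After drawing the seeds, evaluate the registers $U_{i,a_i}$ in increasing order of $i$. By (18) and (19), they use only seeds and their predecessors, and

$$U_{i,a_i}=\sum_{j\le i}(A_0)_{uj}r_{je}\pmod p.$$

All inputs of (20) are now available, and it returns the signer's $w$. Evaluate $c$, then the remaining $R$ registers, and then the remaining $U$ registers in increasing order of $i$. This is a topological order.

For a regular transcript, the identity $r_{ie}=Y_{ie}-Z_{ie}c_e$ shows that the seeds are canonical. Every rule preserves canonical values, so all other registers are canonical too. ∎

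### B.4. A chain that shuts down under knockouts

We build $K$ modules with independent keys. Module $b$ has a switch gene $\mathrm{act}_b$ and a *core*. The core consists of the following genes.

1. The gene $\mathrm{idle}_b=\neg\,\mathrm{act}_b$.
2. One gene for each gate of a circuit for each rule, whether or not the wiring uses that rule. These circuits use only implication gates $(x,x')\mapsto\neg x\vee x'$. They read $\mathrm{idle}_b$ in place of the constant $0$. Implication and $0$ form a complete basis.
3. One gene for each register bit. It equals $1$ when $\mathrm{act}_b=0$. When $\mathrm{act}_b=1$, it is a fair coin if its register is a seed, and otherwise copies the corresponding output of its selected rule.

The module also has $\log_2(1/\pi)$ fair-coin genes and the control genes

$$\begin{aligned}\mathrm{act}_b&=\mathrm{live}_b\wedge(\text{AND of the module's coins}),\\ \mathrm{pass}_b&=\mathrm{act}_b\vee(\text{AND of all genes in the core}),\\ \mathrm{live}_b&=\mathrm{live}_{b-1}\wedge\mathrm{pass}_{b-1},\qquad\mathrm{live}_1=1.\end{aligned}$$

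The large conjunctions are implemented by binary trees of AND genes.

There are $\tilde O(\nu^4)$ rules of types (17)–(19), each of polylogarithmic size. Rule (20) has size $\tilde O(\nu^3)$. For large $\nu$, we can therefore pad every module with constant genes to exactly $\nu^5$ genes, for a total of $d$.

By Lemma 8, the network is acyclic. It belongs to $\mathcal N_d(2,2)$. The public keys determine at most two candidate mechanisms for each gene, and we give these to the learner.

Say that a perturbed cell *exposes* module $b$ if its perturbation targets a gene in the core of $b$ and $\mathrm{act}_b=1$.

**Lemma 9.** *The network has the following properties.*

*(i) Under $P$, the modules are independent, and each is active with probability $\pi$.*

*(ii) Under any perturbation, the core of an inactive module can be computed without its secret. The core of an active, unexposed module is generated by a fresh run of its signer. If that run is regular, the core can be computed from the transcript and the public key.*

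*(iii) Under any perturbation, the expected number of exposed modules is at most $2\pi$.*

*Proof.* In an unperturbed inactive module, $\mathrm{idle}_b$ and all register genes equal $1$. Implication maps $(1,1)$ to $1$, so the entire core equals $1$. Thus, under $P$, every $\mathrm{pass}_b$ and $\mathrm{live}_b$ is constantly $1$. This proves (i).

In an inactive module, every register gene equals $1$ unless it is knocked out, regardless of the wiring. All other core genes have public mechanisms. In an active, unexposed module, $\mathrm{idle}_b=0$ and the circuits compute their rules, so Lemma 8 applies. This proves (ii).

For (iii), consider a set of knockouts that meets the cores of modules $b_1<b_2<\cdots$. If $b_i$ is inactive, a gene in its core equals $0$, so $\mathrm{pass}_{b_i}=0$. All later modules are then inactive, since knockouts cannot raise the value of an AND or OR gene.

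Exposing $b_j$ therefore requires all coins of $b_1,\dots,b_j$ to equal $1$. This has probability at most $\pi^j$, and $\sum_{j\ge1}\pi^j\le2\pi$.

A single activation can expose only the module whose core contains its target. That module is active with probability $\pi$. ∎

### B.5. Proof of Theorem 2

For each module, draw $J$ signer runs in advance. Use them in order in the cells where that module is active and unexposed. Run the learner on the resulting network.

Let $F$ be the set of modules that are never exposed. Lemma 9(iii) holds conditionally on the learner's past, so the expected number of exposed modules is at most $2\pi n\le K/50$. By Markov's inequality, $|F|\ge K/2$ with probability at least $0.96$. Hence, with probability at least $0.6$,

$$|F|\ge K/2\quad\text{and the learner meets its accuracy guarantee.}\tag{21}$$

From module $b$ of any cell, read the registers $\tau$, $y$ and $Y=(R_{ie}^0)_{i,e}$. Let $E_b$ be the event that $(Y,y)\in\Omega_\tau$ and that $\tau$ differs from the module's $J$ tags drawn in advance.

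Condition on the entire experiment so far. For a new cell from $P$, the events $E_b$ are independent by Lemma 9(i). By Lemmas 6 and 8,

$$P(E_b)\ge\pi(1-\eta-J2^{-\nu})\ge\pi/2.\tag{22}$$

In each case of the theorem, we define distributions $Q_b$ that can be sampled efficiently from the learner's output without the secret of module $b$. We show that, on the event (21),

$$\frac1K\sum_{b\in F}Q_b(E_b)\ge\frac1{6400J}.\tag{23}$$

**Case (a).** Take $Q_b=Q$ for every $b$. By (12) and the choice of $D$, we have $K\pi\to\infty$. So (22) gives, for large $\nu$,

$$P\Big(\bigcup_{b\in F}E_b\Big)\ge1-e^{-K\pi/4}\ge\frac34.$$

The TV guarantee implies $\sum_{b\in F}Q(E_b)\ge1/4$. Since $K\le J$, this proves (23).

**Case (b).** Let $P_b$ be the law of module $b$, and $P_{-b}$ the law of all other modules. Write $x_{<g}$ for the genes that precede $g$ in the learner's ordering. Define

$$Q_b(x)=P_{-b}(x_{-b})\prod_{g\text{ in module }b}Q(x_g\mid x_{<g}).$$

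To sample $Q_b$, first draw the other modules from $P_{-b}$. Then draw the genes of module $b$ from the learner's conditionals, in the learner's order.

Because $P=\prod_bP_b$, expanding the logarithms gives

$$\mathrm{KL}(P\|Q)=\sum_b\mathrm{KL}(P\|Q_b).$$

If $Q_b(E_b)\le\pi/8$, then (4) and (22) imply

$$\mathrm{KL}(P\|Q_b)\ge\big(\sqrt{\pi/2}-\sqrt{\pi/8}\big)^2=\pi/8.$$

The learner's guarantee and (12) give $\mathrm{KL}(P\|Q)<K\pi/32$. Fewer than $K/4$ modules can therefore have $Q_b(E_b)\le\pi/8$. At least $K/4$ modules in $F$ have $Q_b(E_b)>\pi/8$, so the left side of (23) is at least $\pi/32$. Since $\pi>1/(200J)$, this proves (23).

**The forger.** Given a public key and $J$ transcripts, choose $b$ uniformly from $[K]$ and assign them to module $b$. Generate the keys of all other modules.

Answer the learner's experiments by generating the modules in order, using Lemma 9(ii) for module $b$. Abort if module $b$ is exposed or if one of its transcripts is irregular. Until an abort, this simulation is identical to the real experiment. Finally, draw a cell from $Q_b$ and output the values $(\tau,Y,y)$ of module $b$.

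Irregular transcripts occur with probability at most $J\eta$, and the rounding error in sampling $Q_b$ can be made exponentially small. By (13), (21) and (23), the forger succeeds with probability at least

$$\frac{0.6}{6400J}-J\eta-2^{-\nu}\ge\frac1{12000J}$$

for all large $\nu$. It runs in time polynomial in $\nu$. Lemma 7 now contradicts Assumption 1. ∎
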